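# Necessary and Sufficient Conditions for Consistent Selection Between Logspline and Parametric Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joo, Casella and Wells showed that an information criterion with penalty $a(n)$ per parameter chooses consistently between a logspline model with $J$ parameters and a parametric model if $J=o(n^{1/2-\delta})$, $a(n)J/n\to0$ and $a(n)\to\infty$. We replace these by necessary and sufficient conditions. We assume a compact response interval, a continuous positive conditional density, a regular fixed design, quasi-uniform knots with mesh tending to zero, and splines of degree at least two in the response. A criterion is then consistent if and only if $J\log n/n\to0$, $a(n)J/n\to0$, and $a(n)$ exceeds a critical penalty by an amount of larger order than $J^{-1/2}$. For $J=O(n^{2/3})$, the last condition is $\sqrt J\{a(n)-1/2\}\to\infty$. In particular, AIC, BIC, RIC and HQ are each consistent exactly when $J=o(n/\log n)$. Without covariates, with equally spaced knots and a Lipschitz density $f$ in the parametric model, these criteria break down at $J\sim(k+2)(\min f)\,n/\log n$, where $k$ is the spline order.

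**Keywords:** Consistency, Critical penalty, Information criteria, Likelihood ratio, Log spline model, Model selection error rate.

## 1 INTRODUCTION

The consistency of information criteria is well understood when all candidate models have fixed dimension. The penalty per parameter should diverge more slowly than the sample size, so BIC (Schwarz 1978) is consistent and AIC (Akaike 1973) is not. Joo, Casella and Wells (2006), henceforth JCW, considered the comparison of a parametric model with the logspline model of Stone (1990, 1991), whose dimension $J$ grows with $n$. Their Theorem 1 states that a criterion with penalty $a(n)$ per parameter is consistent if

$$J=o(n^{1/2-\delta})\ \text{ for some }\delta\in(0,1/2),\qquad a(n)J/n\to0,\qquad a(n)\to\infty. \tag{1}$$

Other work suggests that (1) can be weakened. In linear regression, AIC can be consistent when the overfitted competitors have diverging dimension (Shao 1997). Half of Akaike's penalty is the minimal penalty for Gaussian estimation risk (Birgé and Massart 2007), and the same constant appears in the risk bounds of Castellan (2003) for piecewise polynomial exponential models.

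The closest results concern likelihood ratios of growing dimension. Portnoy (1988) obtained a normal limit in exponential families under moment conditions and $J=o(n^{2/3})$. Related limits are in Fan, Zhang and Zhang (2001) and Claeskens and Hjort (2004). The order $n^{2/3}$ is the boundary of the chi-squared approximation for normal means with unknown covariance (He, Meng, Zeng and Xu 2021). It is also the boundary for null logistic regression with Gaussian design (Chardon, Pathak and Zhivotovskiy 2026). Morris (1975) treated much larger dimensions for multinomial data, where the likelihood ratio is an explicit sum over cells. For general spline M-estimators, the uniform estimation theory of Cattaneo, Feng and Shigida (2024) assumes $J^2/n\to0$, up to logarithms. To our knowledge, no earlier result gives the logspline likelihood ratio limit throughout $J=o(n/\log n)$, or the dimension at which selection becomes impossible.

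We work in Stone's setting of a compact response interval and quasi-uniform knots, on which the proof in JCW relies, and allow any fixed number of predictors. There are three results.

1) For response splines of degree at least two, we characterize consistency with no prior bound on $J$. The first condition in (1) becomes $J=o(n/\log n)$, and the third becomes a threshold that any constant above $1/2$ satisfies.

2) For $J=o(n/\log n)$, the log likelihood ratio is asymptotically normal, whether or not the true density is a logspline. This gives the asymptotic error rate.

3) Without covariates, for equally spaced knots of degree at least two and a Lipschitz density, we find the constant multiplying $n/\log n$ at which selection breaks down.

Section 2 describes the models and assumptions. Section 3 gives the consistency conditions, and Section 4 gives the error rates. Proofs are in the Appendix.

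## 2 LOG SPLINE MODELS

Let $x_1,\dots,x_n\in[0,1]^d$ be fixed predictors, which may depend on $n$. The case $d=0$ is density estimation. The responses $Y_i\in[0,1]$ are independent with densities $f(\cdot|x_i)$. The true conditional density $f$ does not depend on $n$, and is continuous and positive on $[0,1]^{d+1}$.

Let $B_1,\dots,B_p$ be the B-splines of order $k$ (degree $k-1$) in $y$. Let $A_\alpha$ be the $q$ tensor product B-splines in $x$, with $q=1$ and $A_\alpha\equiv1$ when $d=0$. Write $\mathcal S$ for the span of the products $A_\alpha(x)B_j(y)$. The logspline model is

$$\mathcal M_1=\Big\{\,e^{u(x,y)}\Big/\int_0^1e^{u(x,t)}dt\ :\ u\in\mathcal S\Big\},$$

which has $J=q(p-1)$ free parameters. The parametric model $\mathcal M_2$ consists of the conditional densities $f_\theta(y|x)\propto\exp\{\theta^TT(x,y)\}$, $\theta\in\mathbb R^{J_2}$, with $J_2\ge1$ fixed. It need not be nested in $\mathcal M_1$.

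We call a knot interval a *cell* and make the following assumptions.

- **(A1)** In each coordinate, the spline order is fixed, the interior knots are simple, the ratio of the longest to the shortest cell is bounded, and the longest cell shrinks to zero. In particular, $J\to\infty$.
- **(A2)** There are constants $c,C>0$ such that $c\int s^2\le n^{-1}\sum_is(x_i)^2\le C\int s^2$ for every $s$ in the span of the $A_\alpha$.
- **(A3)** $T$ is continuous, and $\theta^TT$ is not a function of $x$ alone for any $\theta\ne0$.

Assumption (A2) is vacuous when $d=0$. It holds for a regular grid when the number of grid points per cell tends to infinity in each direction.

## 3 CONDITIONS FOR CONSISTENT MODEL SELECTION CRITERIA

Let $\ell(g)=\sum_i\log g(Y_i|x_i)$. For any sequence $a(n)\ge0$, put

$$IC^{\mathcal M_1}=\sup_{\mathcal M_1}\ell-a(n)J,\qquad IC^{\mathcal M_2}=\sup_{\mathcal M_2}\ell-a(n)J_2 .$$

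We choose $\mathcal M_2$ if $IC^{\mathcal M_2}>IC^{\mathcal M_1}$, and $\mathcal M_1$ otherwise. With $\Lambda_m=\sup_{\mathcal M_m}\ell-\ell(f)$, the model $\mathcal M_1$ is chosen exactly when

$$\Lambda_1-\Lambda_2\ge a(n)(J-J_2). \tag{2}$$

As in JCW, there are two cases.

- *Case* (i): $f\notin\mathcal M_2$. The better model is $\mathcal M_1$.
- *Case* (ii): $f\in\mathcal M_2$. The better model is $\mathcal M_2$.

A criterion is *consistent* if, for every continuous positive $f$, it chooses the better model with probability tending to one. The *critical penalty* $a_n^*(f)$ is the smallest median of $\Lambda_1/J$ under $f$. Theorem 2 below gives its expansion.

**Theorem 1** *Assume (A1)–(A3).*

*(a) If $k\ge3$, the criterion is consistent if and only if*

$$\frac{J\log n}{n}\to0, \tag{C1}$$

$$\frac{a(n)J}{n}\to0, \tag{C2}$$

$$\sqrt J\,\{a(n)-a_n^*(f)\}\to\infty\quad\text{for every }f\in\mathcal M_2. \tag{C3}$$

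*For every $k\ge1$, if (C1) holds, consistency is equivalent to (C2) and (C3).*

*(b) Suppose (C1) holds. Then (C3) implies $\liminf a(n)\ge1/2$, and (C3) holds whenever*

$$\frac{a(n)-1/2}{J^{-1/2}+J/n}\to\infty. \tag{3}$$

*If $J=O(n^{2/3})$, then (C3) is equivalent to $\sqrt J\{a(n)-1/2\}\to\infty$.*

**Proof** We outline the argument here and give it in full in Appendix A. In *Case* (i), the left side of (2) is of order $n$, which leads to (C2). In *Case* (ii), it is asymptotically normal about $Ja_n^*(f)$, which leads to (C3). If (C1) fails and $k\ge3$, then along a subsequence some density in $\mathcal M_2$ produces an isolated observation. Such an observation makes the logspline likelihood unbounded. ■

The usual criteria are AIC, BIC, HQ (Hannan and Quinn 1979) and RIC (Foster and George 1994). They have $a(n)=1$, $\frac12\log n$, $\log\log n$ and $\log J_\cup$, respectively, where $J_\cup\in[J,J+J_2]$ is the dimension of the encompassing model. Under (C1), all four satisfy (C2) and (3). This proves the following.

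**Corollary 1** *Under (A1)–(A3) with $k\ge3$, each of AIC, BIC, HQ and RIC is consistent if and only if $J=o(n/\log n)$.*

**Remark 1** *Comparison with JCW*

Conditions (1) imply (C1), (C2) and (3). Remark 2 of JCW concludes that AIC is inconsistent, because it violates the sufficient condition $a(n)\to\infty$. Corollary 1 shows that this conclusion is incorrect in the present setting.

For example, take $d=1$, an equally spaced design, cubic splines and $p\asymp q\asymp n^\gamma$. Conditions (1) require $\gamma<1/4$ and exclude AIC. In fact, all four criteria are consistent for $0<\gamma<1/2$, and no penalty is consistent for $\gamma=1/2$.

**Remark 2** *Scope*

The necessity of (C1) is claimed only for $k\ge3$. When $J/n^{2/3}\to\infty$, we bound the $O(J/n)$ term in $a_n^*(f)$ but do not give it in closed form. Unbounded responses, such as those in the normal regression example of JCW, are not treated.

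## 4 MODEL SELECTION ERROR RATES

### 4.1 Error Rate Below the Critical Dimension

Let $\mathrm{KL}$ denote Kullback–Leibler divergence, and put

$$D_n=\inf_{g\in\mathcal M_1}\sum_{i=1}^n\mathrm{KL}\{f(\cdot|x_i),g(\cdot|x_i)\},\qquad s_n^2=J/2+2D_n .$$

**Theorem 2** *Assume (A1)–(A3) and (C1), with any $k\ge1$. For every continuous positive $f$,*

$$\frac{\Lambda_1-Ja_n^*(f)}{s_n}\xrightarrow{d}N(0,1),\qquad a_n^*(f)=\frac12-\frac{D_n}J+O\Big(\frac Jn+\sqrt{\frac{D_n}n}\Big)+o\Big(\frac{s_n}J\Big). \tag{4}$$

*If $f\in\mathcal M_2$, the error rate is*

$$\Phi\Big(\frac{Ja_n^*(f)-(J-J_2)a(n)}{s_n}\Big)+o(1), \tag{5}$$

*where $\Phi$ is the standard normal distribution function.*

**Proof:** See Appendix B.

For example, suppose that $f\in\mathcal M_2\subset\mathcal M_1$, $J=o(n^{2/3})$ and $a(n)=1/2+t/\sqrt{2J}$. Then the error rate tends to $\Phi(-t)$.

### 4.2 Error Rate at the Critical Dimension

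Theorem 1 requires consistency at every density. For a single density, the dimension can be a constant multiple of $n/\log n$.

**Theorem 3** *Let $d=0$ and $k\ge3$, let the knots be equally spaced, and assume (A3). Let $f\in\mathcal M_2$ be Lipschitz, and suppose $J\log n/n\to\kappa\in(0,\infty)$.*

*(a) If $\kappa<(k+2)\min f$, then $\Lambda_1/J\to1/2$ in probability. The error rate tends to zero if $\liminf a(n)>1/2$, and to one if $\limsup a(n)<1/2$.*

*(b) If $\kappa>(k+2)\min f$, then $P(\Lambda_1=\infty)\to1$. The error rate tends to one for every penalty.*

**Proof:** See Appendix C.

**Remark 3** *Selection without a maximum likelihood estimate*

Suppose that $\kappa>k\min f$. Near a minimizer of $f$ there are at least $cJ$ disjoint B-spline supports, each free of observations with probability at least $n^{-\gamma}$ for some $\gamma<1$. These events are pairwise negatively correlated, so Chebyshev's inequality shows that one occurs with probability tending to one. Lowering the corresponding coefficient then always increases the likelihood.

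Thus, for cubic splines and $4\min f<\kappa<6\min f$, AIC selects correctly with probability tending to one, although the maximum likelihood estimate in $\mathcal M_1$ fails to exist.

## 5 SUMMARY

Under (A1)–(A3), with quadratic or higher degree response splines, consistency is determined by three conditions. The dimension must be $o(n/\log n)$, the total penalty must be $o(n)$, and the penalty per parameter must clear a critical value on the scale $J^{-1/2}$. A diverging penalty is unnecessary, and AIC is consistent over the same range of dimensions as BIC. Beyond that range no penalty is consistent, because isolated observations make the likelihood unbounded. The exact breakdown constant in the presence of covariates remains open.

## APPENDIX

Statements are for sufficiently large $n$. Positive constants $c,C$ may depend on $f$ but not on $n$. We write $a=a(n)$. The symbols $E_i$ and $\mathrm{Var}_i$ refer to integration in $y$ under $f(\cdot|x_i)$, with $x=x_i$.

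We use four standard facts about B-splines under (A1) (Schumaker 1981; de Boor 2001). The first three extend to tensor products.

- **(S1)** They are nonnegative, sum to one, and are supported on at most $k$ consecutive cells. The $k$ that do not vanish on a cell are positive in its interior and form a basis there for the polynomials of degree less than $k$.
- **(S2)** $\int(\sum_j\theta_jB_j)^2\asymp p^{-1}\sum_j\theta_j^2$.
- **(S3)** The uniform distance from a continuous function to their span is at most a constant times its modulus of continuity at the mesh size.
- **(S4)** $\det[B_{j_r}(y_s)]\ge0$ for increasing indices $j_r$ and increasing points $y_s$.

By (S3), there is $f^\circ\in\mathcal M_1$ with $\epsilon_n=\sup|\log(f^\circ/f)|\to0$. Assumption (A2) gives

$$\#\{i:A_\alpha(x_i)>0\}\asymp n/q,\qquad n^{-1}\sum_ih(x_i)\ge c\int h-o(1), \tag{6}$$

the latter uniformly over any compact set of nonnegative continuous functions $h$. For the first relation, apply (A2) to $A_\alpha$ and to the sum of the B-splines overlapping it. For the second, approximate $\sqrt h$ uniformly by a spline.

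We also use the Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1). Let $X$ be a square integrable function of independent variables. Let $X^{(i)}$ be obtained by resampling the $i$th variable, and let $X_{-i}$ be any function of the others. Then

$$\mathrm{Var}X\le\sum_iE(X-X^{(i)})_+^2\le\sum_iE(X-X_{-i})^2 .$$

### A Proof of Theorem 1

This proof uses Theorem 2, which in turn uses only Lemma 1 from this section.

**Lemma 1** *If $f\in\mathcal M_2$, then $\Lambda_2=O_p(1)$. Otherwise $P(\Lambda_2\le-\delta n)\to1$ for some $\delta>0$.*

**Proof** The function $R_n(\theta)=n^{-1}\sum_i\mathrm{KL}\{f(\cdot|x_i),f_\theta(\cdot|x_i)\}$ is convex.

Suppose $f=f_{\theta_0}$, and put $t=|\theta-\theta_0|$. By (6) and (A3), the Hessian of $R_n$ is at least $cI$ for $t\le1$. Hence $R_n\ge c\min(t^2,t)$ everywhere. Since $\ell(f_\theta)-\ell(f)=(\theta-\theta_0)^TU-nR_n(\theta)$ with $U=O_p(\sqrt n)$, we get $0\le\Lambda_2=O_p(1)$.

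Suppose $f\notin\mathcal M_2$. The convex function $R(\theta)=\int\mathrm{KL}\{f(\cdot|x),f_\theta(\cdot|x)\}dx$ is positive. For $\theta\neq0$, as $t\to\infty$,

$$R(t\theta)/t\to\int\Big\{\max_y\theta^TT(x,y)-\int\theta^TT(x,y)f(y|x)\,dy\Big\}dx>0 .$$

Thus $R(\theta)\to\infty$ as $|\theta|\to\infty$. Also $R_n(0)$ is bounded. By (6), there is a fixed ball about zero on which $R_n\ge c$, and on whose boundary $R_n\ge R_n(0)+1$. Convexity gives $R_n(\theta)\ge c(1+|\theta|)$ everywhere. Finally, uniformly in $\theta$,

$$n^{-1}\{\ell(f_\theta)-\ell(f)\}=-R_n(\theta)+O_p(n^{-1/2})(1+|\theta|).\qquad ■$$

Now let $k\ge3$. Take three consecutive B-splines $B_{j-1},B_j,B_{j+1}$ whose supports avoid $0$ and $1$. The union of their supports is a window of $k+2$ cells, and all three are positive inside some cell $\Delta$. We call the product of $\{A_\alpha>0\}$ with this window a *box*, and $\{A_\alpha>0\}\times\Delta$ its *core*.

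**Lemma 2** *Suppose there are at least $cJ$ disjoint boxes, each with expected number of observations at most $\gamma\log n$, where $\gamma<1$. Then $P(\Lambda_1=\infty)\to1$.*

**Proof** Call a box *lonely* if it contains exactly one observation, and this observation lies in the core. We first show that a lonely box almost surely forces $\Lambda_1=\infty$.

Let $(x_i,y_0)$ be the observation. With $b=(B_{j-1},B_j,B_{j+1})^T$, define the spline

$$\beta(y)=\det[\,b(y_0),\,b'(y_0),\,b(y)\,].$$

By (S4), $\det[b(y_0),b(y_0+t),b(y)]\ge0$ for $y\notin[y_0,y_0+t]$, since a cyclic permutation of three columns is even. Dividing by $t$ and letting $t\downarrow0$ gives $\beta\ge0$. Clearly $\beta(y_0)=0$.

The coefficients of $B_{j-1}$ and $B_{j+1}$ in $\beta$ are Wronskians, evaluated at $y_0$, of pairs of linearly independent polynomials. They are therefore nonzero almost surely. By (S1), $\beta>0$ almost everywhere on the support of $B_j$.

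For $s,t>0$, take $u=A_\alpha(x)\{sB_j(y)-t\beta(y)\}$. Since the box is lonely, $\sum_lu(x_l,Y_l)=sA_\alpha(x_i)B_j(y_0)$. By dominated convergence, $\lim_{t\to\infty}\int e^{u(x_l,y)}dy\le1$ for every $l$. Hence $\sup_{\mathcal M_1}\ell\ge sA_\alpha(x_i)B_j(y_0)$ for every $s$, and the supremum is infinite.

Let $X$ be the number of lonely boxes in the given collection. By (6), each core has expected count at least $cn/J$. The probability $\pi_l$ that observation $l$ falls in a given box tends to zero uniformly. Thus each box is lonely with probability at least

$$c(n/J)\prod_l(1-\pi_l)\ge c(n/J)\,n^{-\gamma-o(1)},$$

and $EX\ge n^{1-\gamma-o(1)}$.

Resampling one observation lowers $X$ by at most two. It can lower $X$ only if the old or the new position lies in a lonely box. The Efron–Stein inequality gives $\mathrm{Var}X\le4(1+\log n)EX$. Therefore $P(X=0)\to0$. ■

*Necessity of (C1) for $k\ge3$.* Suppose $J\ge\kappa n/\log n$ along a subsequence, with $\kappa>0$. Fix $\theta\ne0$. By (A3), there is a point $(x_0,y_0)$ with $\theta^TT(x_0,y_0)<\max_y\theta^TT(x_0,y)$. As $t\to\infty$, $f_{t\theta}\to0$ uniformly on a neighborhood $O$ of this point. So for any $\eta>0$, some $f\in\mathcal M_2$ satisfies $f\le\eta$ on $O$.

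The set $O$ contains at least $cJ$ disjoint boxes. By (6), each has expected count at most $C_1\eta n/J$, with $C_1$ independent of $f$. Choose $\eta<\kappa/C_1$. Lemmas 1 and 2 show that the error rate at $f$ tends to one along the subsequence.

From now on, assume (C1) and allow any $k\ge1$.

*Case (i).* We have $\Lambda_1\ge\ell(f^\circ)-\ell(f)\ge-n\epsilon_n$. By Lemma 1, (C2) implies that (2) holds with probability tending to one.

Conversely, suppose $aJ\ge\kappa n$ along a subsequence. Since $\mathcal M_2$ is finite dimensional, there is a continuous $f\notin\mathcal M_2$ with $\sup|\log f|\le\kappa/2$. The uniform density is in $\mathcal M_2$, so $\Lambda_2\ge-\kappa n/2$. Also $D_n\le n\epsilon_n$, so (4) gives $\Lambda_1=o_p(n)$. Hence (2) fails with probability tending to one along the subsequence.

*Case (ii).* We apply the inequalities $C\sqrt{D_n/n}\le D_n/(4J)+C^2J/n$ and $\sqrt{D_n}\le D_n/4+1$ to (4), and obtain

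$$a_n^*(f)\le\frac12-\frac{D_n}{2J}+O(J/n)+o(J^{-1/2}). \tag{7}$$

By (5), the error rate tends to zero if and only if

$$\{(J-J_2)a-Ja_n^*\}/s_n\to\infty. \tag{8}$$

We show that (8) is equivalent to $\sqrt J(a-a_n^*)\to\infty$. It suffices to consider subsequences on which $D_n/J$ is bounded or tends to infinity.

If $D_n/J$ is bounded, then $s_n\asymp\sqrt J$ and $a_n^*=O(1)$. The equivalence follows from

$$(J-J_2)a-Ja_n^*=(J-J_2)(a-a_n^*)-J_2a_n^* .$$

If $D_n/J\to\infty$, then (7) gives $-Ja_n^*\ge D_n/4$, and both conditions hold because $a\ge0$. This proves (a).

For (b), inequality (7) shows that (3) implies (C3). The uniform density belongs to both models and has $D_n=0$. Its critical penalty is therefore $1/2+O(J/n)+o(J^{-1/2})$, so (C3) forces $\liminf a\ge1/2$. If $J=O(n^{2/3})$, then $J/n=O(J^{-1/2})$. In that case (C3) forces $\sqrt J(a-1/2)\to\infty$, which is the same as (3). ■

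### B Proof of Theorem 2

Let $\mathcal S_0=\{u\in\mathcal S:\int u(x,y)dy=0\text{ for all }x\}$, a space of dimension $J$. Fix $g\in\mathcal M_1$ with $c\le g(y|x_i)\le C$, and write $E_i^g$ for expectation under $g(\cdot|x_i)$. For bounded functions on $\{x_1,\dots,x_n\}\times[0,1]$, define

$$\tilde u=u-E_i^gu,\qquad\langle u,v\rangle=\sum_iE_i^g\tilde u\tilde v,\qquad\|u\|^2=\langle u,u\rangle,$$

$$\|u\|_o=\max_i\sup_{y,y'}|u(x_i,y)-u(x_i,y')| .$$

For $u=\sum\theta_{\alpha j}A_\alpha B_j\in\mathcal S$, (A2) and (S2) give

$$\sum_iE_i^gu^2\asymp\sum_i\int u(x_i,y)^2dy\asymp\frac n{pq}\sum\theta_{\alpha j}^2 . \tag{9}$$

Variances under $g(\cdot|x_i)$ and under the uniform density are comparable. So for $u\in\mathcal S_0$, the quantities in (9) are also comparable to $\|u\|^2$. Thus, with $\rho=CJ/n$,

$$\|u\|_o\le2\max|\theta_{\alpha j}|\le\sqrt\rho\,\|u\|,\qquad u\in\mathcal S_0 . \tag{10}$$

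Let $\Pi$ be the orthogonal projection onto $\mathcal S_0$. The next lemma adapts the band matrix argument of Demko (1977) to conditional covariances. Huang (2003) proves such stability for least squares projections.

**Lemma 3** $\|\Pi v\|_o\le C\|v\|_o$.

**Proof** Let $H$ be a symmetric block matrix indexed by a subset of $\mathbb Z^m$, with bandwidth $w$ and spectrum in $[c,C]$. Then $H^{-1}=C^{-1}\sum_{j\ge0}(I-H/C)^j$. The $j$th power has bandwidth $jw$ and spectral norm at most $(1-c/C)^j$. So in the norm given by the maximum of the Euclidean block norms, $H^{-1}$ is bounded by $C^{-1}\sum_j(2jw+1)^m(1-c/C)^j$. This bound does not depend on the number or size of the blocks. We use it twice.

First, write $u=\Pi v=\sum_\alpha A_\alpha(x)s_\alpha(y)$, where each $s_\alpha$ is a spline with integral zero. Give these splines the $L^2[0,1]$ norm. After multiplication by $q/n$, the normal equations for $(s_\alpha)$ have a banded block matrix. Its spectrum lies in $[c,C]$ by (A2) and (S2). Each block on the right side has norm at most $C(q/n)\sum_iA_\alpha(x_i)\|v\|_o\le C\|v\|_o$. Hence $\max_\alpha\|s_\alpha\|_{L^2}\le C\|v\|_o$, and so $|E_i^gu|\le C\|v\|_o$ for all $i$.

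Second, $\langle u-v,h\rangle=0$ for every $h\in\mathcal S$, since $h$ differs from an element of $\mathcal S_0$ by a function of $x$. Equivalently,

$$\sum_iE_i^g(uh)=\sum_iE_i^g\{(\tilde v+E_i^gu)h\}.$$

Take $h=A_\alpha B_j$ and multiply by $pq/n$. This gives a banded system for the coefficients of $u$, with spectrum in $[c,C]$ by (9). The entries on the right side are at most $C\|v\|_o$. Thus all coefficients of $u$ are bounded by $C\|v\|_o$. ■

For $u,z\in\mathcal S_0$, define

$$\Psi(u)=\sum_i\log E_i^ge^{\tilde u},\qquad\Psi^*(z)=\sup_{u\in\mathcal S_0}\{\langle z,u\rangle-\Psi(u)\},$$

$$G(z)=\Psi^*(z)-\tfrac12\|z\|^2,\qquad W(z)=\sum_iE_i^g\tilde z^4 .$$

**Lemma 4** *There is a constant $\epsilon_0>0$ such that the following hold on $\mathcal K=\{z\in\mathcal S_0:\|z\|_o\le\epsilon_0\}$. The supremum $\Psi^*(z)$ is attained at a point $\hat u(z)$ with $\|\hat u(z)\|_o\le2\|z\|_o$. The gradient $\nabla G$ is $C$-Lipschitz for $\|\cdot\|$, and*

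$$\|\nabla G(z)\|^2\le CW(z),\qquad G(z)=-\frac16\sum_iE_i^g\tilde z^3+O\{W(z)\}.$$

**Proof** Put $\omega=e^{\tilde u}/E_i^ge^{\tilde u}$ and $r(u)=\omega-1-\tilde u$. Then $\nabla\Psi(u)=u+\Pi r(u)$.

The derivative of $r$ in direction $v$ is $(\omega-1)\tilde v-\omega E_i^g\{(\omega-1)\tilde v\}$. Consequently $r$ is $Ct$-Lipschitz for $\|\cdot\|_o$ on $\{\|u\|_o\le t\}$, for $t\le1$. Also $r(0)=0$. By Lemma 3, if $\epsilon_0\le1/2$ is small enough, $u\mapsto z-\Pi r(u)$ is a contraction of $\{u\in\mathcal S_0:\|u\|_o\le2\|z\|_o\}$ into itself. Its fixed point $\hat u$ solves $\nabla\Psi(\hat u)=z$, and is the maximizer by convexity.

The Hessian of $\Psi$ is a sum of covariances under the densities $\omega g$. Its spectrum therefore lies in $[e^{-1},e]$ when $\|u\|_o\le1$. Hence $\nabla\Psi^*=\hat u$ and $\nabla G=\hat u-z$ are Lipschitz on $\mathcal K$. Since $|r(z)|\le C(\tilde z^2+E_i^g\tilde z^2)$,

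$$\|\hat u-z\|\le e\|\nabla\Psi(\hat u)-\nabla\Psi(z)\|=e\|\Pi r(z)\|\le CW(z)^{1/2}.$$

Convexity now gives

$$0\le\Psi^*(z)-\{\|z\|^2-\Psi(z)\}\le\|\Pi r(z)\|\,\|\hat u-z\|\le CW(z).$$

Finally, Taylor expansion gives $\Psi(z)=\frac12\|z\|^2+\frac16\sum_iE_i^g\tilde z^3+O\{W(z)\}$. ■

*Step 1: The best approximation.* First take $g=f^\circ$. The members of $\mathcal M_1$ are $g_u\propto ge^u$, $u\in\mathcal S_0$, and

$$\sum_iE_i\log(g_u/g)=\langle\Pi(f/g),u\rangle-\Psi(u).$$

By Lemma 3, $\|\Pi(f/g)\|_o\le C\epsilon_n$. By Lemma 4, $D_n$ is attained at some $f^*\in\mathcal M_1$ with $|\log(f^*/f)|\le C\epsilon_n$ at the design points.

From now on take $g=f^*$. Optimality of $f^*$ gives $\sum_iE_iu=\sum_iE_i^gu$ for $u\in\mathcal S_0$. Define independent centered vectors $\xi_i\in\mathcal S_0$ by

$$\langle\xi_i,u\rangle=u(x_i,Y_i)-E_iu,$$

and let $z=\sum_i\xi_i$. Then $\ell(g_u)-\ell(g)=\langle z,u\rangle-\Psi(u)$, so

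$$\Lambda_1=\Psi^*(z)-D_n+\sum_i\zeta_i , \tag{11}$$

where $\zeta_i$ is $\log(f^*/f)(Y_i|x_i)$ minus its mean.

With $t=\log(f/f^*)$, we have $E_it=E_i(t+e^{-t}-1)=\{1/2+o(1)\}E_it^2$, uniformly in $i$. Therefore

$$\tau^2:=\sum_iE\zeta_i^2=\{2+o(1)\}D_n .$$

Let $V_i$ be the covariance operator of $\xi_i$, and let $V=\sum_iV_i$. Since $\langle u,Vu\rangle=\sum_i\mathrm{Var}_iu$, we have $V=I+o(1)$ in operator norm. In particular $V\preceq2I$. By (10), $\|\xi_i\|^2\le\rho$ and $\|\xi_i\|_o\le\rho$.

Let $(e_j)$ be an orthonormal basis of $\mathcal S_0$. By (10), $\sum_j\{e_j(x_i,y)-e_j(x_i,y')\}^2\le\rho$. Write each variance as half the mean squared difference of two independent copies, and apply Pinsker's inequality. This gives

$$|\mathrm{tr}V-J|\le\rho\sum_i\int|f(y|x_i)-f^*(y|x_i)|dy\le\rho\sqrt{2nD_n}. \tag{12}$$

*Step 2: The nonquadratic part.* If $\|v\|^2\le\rho$, then $\langle v,z\rangle$ is a sum of independent centered variables bounded by $\rho$, with total variance at most $2\rho$. Hence, for $0<t\le1$,

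$$|E\langle v,z\rangle^3|+E\langle v,z\rangle^4\le C\rho^2,\qquad P(|\langle v,z\rangle|>t)\le2e^{-ct^2/\rho}, \tag{13}$$

the second bound being Bernstein's inequality. The same bounds hold for any partial sum of the $\xi_i$.

By (10), these bounds apply to $\tilde z(x_i,y)$ and to each B-spline coefficient of $z$. Thus $EW(z)\le Cn\rho^2$. By (C1) and a union bound over the coefficients, the event $\mathcal H=\{\|z\|_o\le\epsilon_0/2\}$ has probability at least $1-n^{-5}$.

Put $\bar G=G1_{\mathcal K}$. Then $|\bar G|\le Cn$, and always $|\tilde z|\le n\rho\le n$. Lemma 4 and (13) give

$$E\bar G(z)=O(n\rho^2)+O(n^{-1})=O(J^2/n). \tag{14}$$

To bound the variance we use a leave-one-out argument, in the spirit of Boucheron and Massart (2011). Let $v_i=\nabla G(z-\xi_i)$ if $z-\xi_i\in\mathcal K$, and $v_i=0$ otherwise. Then $v_i$ is independent of $\xi_i$, and $\|v_i\|^2\le Cn$. On $\mathcal H$, every $z-\xi_i$ lies in $\mathcal K$, and Lemma 4 gives

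$$|\bar G(z)-\bar G(z-\xi_i)|\le|\langle v_i,\xi_i\rangle|+C\rho,\qquad\|v_i-\nabla G(z)\|^2\le C\rho .$$

Since $V_i\preceq\rho I$, we also have on $\mathcal H$

$$\sum_i\langle v_i,V_iv_i\rangle\le2\langle\nabla G(z),V\nabla G(z)\rangle+Cn\rho^2\le CW(z)+Cn\rho^2 .$$

By independence, $E\langle v_i,\xi_i\rangle^2=E\langle v_i,V_iv_i\rangle$. The Efron–Stein inequality now yields

$$\mathrm{Var}\,\bar G(z)\le Cn\rho^2+Cn^3P(\mathcal H^c)=O(J^2/n)=o(J). \tag{15}$$

*Step 3: The normal limit.* Put $Z_l=\sum_{i<l}\xi_i$ and $\eta_l=\langle Z_l,\xi_l\rangle+\zeta_l$. The $\eta_l$ are martingale differences. The variance of $\sum_i\|\xi_i\|^2$ is at most $n\rho^2=o(J)$. By (11) and (15),

$$\Lambda_1=m_n+\sum_l\eta_l+o_p(\sqrt J),\qquad m_n=\tfrac12\mathrm{tr}V+E\bar G(z)-D_n . \tag{16}$$

We use the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1). It gives $\sum_l\eta_l/s_n\to N(0,1)$ if $\sum_lE\eta_l^4=o(s_n^4)$ and the sum of conditional variances is $s_n^2\{1+o_p(1)\}$.

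Applying (13) conditionally on $\xi_l$ gives $\sum_lE\eta_l^4\le C(n\rho^2+\tau^2)=o(s_n^4)$.

With $b_l=E(\zeta_l\xi_l)$, the sum of conditional variances is

$$\sum_l\langle Z_l,V_lZ_l\rangle+2\sum_l\langle Z_l,b_l\rangle+\tau^2 . \tag{17}$$

The first sum has mean $\frac12(\mathrm{tr}V^2-\sum_i\mathrm{tr}V_i^2)=\{1/2+o(1)\}J$. With $M_j=\sum_{l>j}V_l\preceq2I$, it equals

$$\sum_j\langle\xi_j,M_j\xi_j\rangle+2\sum_{i<j}\langle\xi_i,M_j\xi_j\rangle .$$

These terms are uncorrelated, so its variance is at most $4n\rho^2+4\sum_{i<j}\mathrm{tr}(V_iM_jV_jM_j)=O(J)$.

The second sum in (17) has mean zero. With $N_l=\sum_{i<l}V_i\preceq2I$, its second moment is $\sum_{l,m}\langle b_l,N_{l\wedge m}b_m\rangle$. The Cauchy–Schwarz inequality, applied to independent copies of $(\xi_l,\zeta_l)$ and $(\xi_m,\zeta_m)$, gives

$$|\langle b_l,Nb_m\rangle|^2\le E\zeta_l^2\,E\zeta_m^2\,\mathrm{tr}(V_lNV_mN)$$

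for any symmetric $N$. A second application bounds the second moment by

$$\tau^2\Big\{2\sum_{l\le m}\mathrm{tr}(N_lV_lN_lV_m)\Big\}^{1/2}\le C\tau^2\sqrt J=o(s_n^4).$$

Thus (17) equals $s_n^2\{1+o_p(1)\}$, and $(\Lambda_1-m_n)/s_n\to N(0,1)$.

It follows that $Ja_n^*=m_n+o(s_n)$. Together with (12), (14) and (16), this proves (4). Formula (5) follows from (2), Lemma 1 and the uniform convergence of distribution functions to $\Phi$. ■

### C Proof of Theorem 3

Let $K=J-k+2$ be the number of cells, and put $\lambda=n/K\sim(\log n)/\kappa$. By Lemma 1, the statements about error rates follow from those about $\Lambda_1$.

*Part (b).* Choose $\eta$ with $\min f<\eta<\kappa/(k+2)$, and an interval on which $f\le\eta$. It contains at least $cJ$ disjoint boxes. Each has expected count at most $(k+2)\eta\lambda\le\gamma\log n$, for some $\gamma<1$. Lemma 2 applies.

*Part (a).* Let $\nu=\sum_i\delta_{Y_i}$, and call a cell *full* if it contains at least $k$ observations. Let $\Omega$ be the event that

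- every run of $k+2$ cells contains a full cell, and
- all observations are at distance at least $n^{-3}$ from each other and from the knots.

A given run contains fewer than $k(k+2)$ observations with probability at most $(\log n)^C\exp\{-(k+2)\lambda\min f\}\le n^{-1-c}$. The second requirement fails with probability $O(1/n)$. Hence $P(\Omega)\to1$.

The next lemma controls the regions where a quadratic expansion is unavailable.

**Lemma 5** *On $\Omega$, let $I$ be a run of cells whose first and last cells are full. There is a function $\psi$ on $I$ with $0\le\psi\le n^C$ and $\int_Iu\psi=\int_Iu\,d\nu$ for all $u\in\mathcal S$.*

**Proof** Put $\delta=n^{-N}$, where $N$ is a large constant. The exponents $C$ below do not depend on $N$ until the last line.

Call a B-spline *free* if it does not vanish identically on $I$ and its support contains no full cell of $I$. Its support then consists of $k$ cells inside a maximal run of non-full cells of $I$. Such a run has at most $k+1$ cells. It therefore carries at most two free B-splines, and they are consecutive.

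We replace each point mass $\delta_{Y_i}$ in $I$ by mass $\omega_i$ spread uniformly over an interval $[t_i,t_i+\delta]$ containing $Y_i$. We choose $t_i$ and $\omega_i$ to preserve the integral of every free B-spline.

- If no free B-spline is positive at $Y_i$, take $t_i=Y_i$ and $\omega_i=1$.
- If exactly one is positive there, take $t_i=Y_i$ and choose $\omega_i$ to preserve its integral.
- If $B_j$ and $B_{j+1}$ are both free and positive there, consider $B_j(Y_i)B_{j+1}(y)-B_{j+1}(Y_i)B_j(y)$. By (S4), it is nonpositive to the left of $Y_i$ and nonnegative to the right. By continuity, its integral over $[t_i,t_i+\delta]$ vanishes for some $t_i\in[Y_i-\delta,Y_i]$. The averages of $B_j$ and $B_{j+1}$ over this interval are then proportional to their values at $Y_i$, so a single weight $\omega_i$ preserves both integrals.

The B-splines are $CK$-Lipschitz. On $\Omega$, a free B-spline that is positive at $Y_i$ is at least $n^{-C}$ there. Hence $|\omega_i-1|\le n^C\delta$. Let $\psi_0$ be the resulting density, and put $\mathcal E(u)=\int_Iu\,d\nu-\int_Iu\psi_0$. Then $\mathcal E(B_j)=0$ for free $B_j$, and $|\mathcal E(B_j)|\le n^C\delta$ for all $j$.

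It remains to correct the other B-splines that do not vanish on $I$. For each such $B_j$, choose a full cell of $I$ in its support and $k$ observations $Y_{i_1},\dots,Y_{i_k}$ in that cell. Let $\bar u_l$ be the average of $u$ over $[Y_{i_l},Y_{i_l}+\delta]$, and let $\sup|u|$ refer to this cell. Lagrange interpolation and the separation of the observations give

$$\sup|u|\le n^C\max_l|u(Y_{i_l})|\le n^C\big(\max_l|\bar u_l|+CK\delta\sup|u|\big).$$

For large $N$ this implies $\sup|u|\le n^C\max_l|\bar u_l|$. By (S1) and scaling, the coefficient of $B_j$ in $u$ is a linear functional of the polynomial piece on this cell, bounded by $C\sup|u|$. It can therefore be written as $\sum_lc_{jl}\bar u_l$ with $|c_{jl}|\le n^C$.

For every such $j$ and every $l$, add $\mathcal E(B_j)c_{jl}$ to the weight $\omega_{i_l}$. This adds exactly $\mathcal E(u)$ to the integral of each $u\in\mathcal S$. The weights remain within $n^C\delta$ of one, so they lie in $[0,2]$ when $N$ is large. The resulting density is at most $2n/\delta$. ■

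By (S3), $\log f$ is within $C/K$ of $\mathcal S$. Since $\mathcal S$ contains the constants,

$$\Lambda_1=\bar\Lambda+O(\lambda),\qquad\bar\Lambda=\sup_{u\in\mathcal S}\Big\{\int u\,d\nu-n\int(e^u-1)f\Big\}.$$

Here $\lambda=o(J)$. Let $\phi(t)=t\log t-t+1$, so that $ut\le e^u-1+\phi(t)$ for $t\ge0$. If $\psi\ge0$ and $\int u\psi=\int u\,d\nu$ for all $u\in\mathcal S$, then

$$\bar\Lambda\le n\int f\,\phi\Big(\frac{\psi}{nf}\Big). \tag{18}$$

This is the usual duality between maximum likelihood and minimum divergence (Csiszár 1975).

Fix a large integer $m$ and a small $\epsilon>0$. Divide the cells into consecutive blocks, each having between $m$ and $2m$ cells. For a block $I$, let $\mathcal S_I$ consist of the restrictions of splines to $I$, extended by zero. Let $\mathcal S_I^0\subset\mathcal S_I$ be the span of the B-splines supported in $I$.

Use the inner product $(u,v)=n\int uvf$. Define $w_I\in\mathcal S_I$ by

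$$(w_I,u)=\int u\,d\nu-n\int uf,\qquad u\in\mathcal S_I,$$

and let $w_I^0$ be its projection onto $\mathcal S_I^0$. Put $Q_I=(w_I,w_I)$ and $Q_I^0=(w_I^0,w_I^0)\le Q_I$. Every piecewise polynomial of degree less than $k$ on the cells satisfies

$$\sup|u|^2\le C_0(u,u)/\lambda, \tag{19}$$

with $C_0$ independent of $m$ and $\epsilon$.

The sum $\sum_IQ_I$ is the squared norm of a sum of $n$ independent centered vectors in $\bigoplus_I\mathcal S_I$. By (19), each has squared norm $O(1/\lambda)$. Their total covariance is the identity minus an operator of rank one and norm at most one. Hence the mean of $\sum_IQ_I$ is within one of the dimension, and its variance is $O(n/\lambda^2+K)=O(K)$. The same holds for $\sum_IQ_I^0$. Counting dimensions, we get

$$\sum_IQ_I\le K\Big\{1+\frac km+o_p(1)\Big\},\qquad\sum_IQ_I^0\ge K\Big\{1-\frac km-o_p(1)\Big\}. \tag{20}$$

Call a block *good* if its end cells are full and $Q_I\le\epsilon\lambda$, and *bad* otherwise. In an orthonormal basis of $\mathcal S_I$, each coordinate of $w_I$ is a sum of independent centered variables bounded by $C\lambda^{-1/2}$, with total variance at most one. Bernstein's inequality and the binomial tail bound give $P(I\text{ is bad})\le Ce^{-c\lambda}\le n^{-c'}$. Also $EQ_I^2\le C$. These constants may depend on $m$ and $\epsilon$. By the Cauchy–Schwarz inequality, $\sum_{I\text{ bad}}Q_I=o_p(K)$. On a good block, (19) gives $|w_I|,|w_I^0|\le\sqrt{C_0\epsilon}$.

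For the lower bound, take $u=\sum_{I\text{ good}}w_I^0\in\mathcal S$. With $C_1$ independent of $m$ and $\epsilon$,

$$\bar\Lambda\ge\Big(\frac12-C_1\sqrt\epsilon\Big)\sum_{I\text{ good}}Q_I^0\ge\Big(\frac12-C_1\sqrt\epsilon\Big)K\Big\{1-\frac km-o_p(1)\Big\}. \tag{21}$$

For the upper bound, let $U$ be the union of the bad blocks and their neighbors. With probability tending to one, $\Omega$ holds and the first and last blocks of $[0,1]$ are good. Every component of $U$ then begins and ends with a full cell. On each component, take $\psi$ from Lemma 5. On each block $I$ outside $U$, take $\psi=nf(1+w_I)$. This $\psi$ is admissible in (18), and $\int_U\psi=\nu(U)$. Therefore

$$\bar\Lambda\le\Big(\frac12+C_1\sqrt\epsilon\Big)\sum_IQ_I+C\nu(U)\log n+n\int_Uf . \tag{22}$$

By the Cauchy–Schwarz inequality,

$$E\nu(U)\le\sum_I\{E\nu(I)^2\,P(I\subset U)\}^{1/2}\le Cn^{1-c},$$

and also $E(n\int_Uf)\le Cn^{1-c}$. Since $K\asymp n/\log n$, the last two terms in (22) are $o_p(K)$.

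Combine (20)–(22), and then let $\epsilon\downarrow0$ and $m\to\infty$. This shows that $\bar\Lambda/K\to1/2$, and hence $\Lambda_1/J\to1/2$, in probability. ■
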